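# The Wächter–Biegler filter line search method: sharp worst-case iteration bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many iterations the filter line search method of Wächter and Biegler may need to reach a KKT residual of $\varepsilon$. The setting is an equality constrained problem, or a barrier problem with fixed barrier parameter. We assume bounded data, Lipschitz gradients, uniformly regular Newton systems and restoration steps of the order of the infeasibility. With the customary switching exponents 2.3 and 1.1, the worst case is $\Theta(\varepsilon^{-310/11})$. Equal exponents are the best choice and give $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$. The lower bounds are attained with two variables and one inequality constraint, with or without second-order corrections, and restoration is never called.

**Keywords:** nonlinear programming, interior point method, filter method, worst-case complexity

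**PACS:** 02.60.Pn

## INTRODUCTION

In this paper we ask how slowly a filter line search can converge. The filter of Fletcher and Leyffer [1] replaces a merit function by a record of forbidden pairs of infeasibility and objective values. Its line search version, due to Wächter and Biegler [2, 3], underlies the interior point code IPOPT [4]. We consider the problem

$$\min_{x\in R^n} F(x)\quad\text{s.t.}\quad h(x)\ge 0, \tag{1}$$

where $F:R^n\to R$ and $h:R^n\to R^m$ are smooth and possibly nonconvex.

The method has a switching condition with two exponents, $s_\varphi$ for the objective and $s_\theta$ for the infeasibility. Global convergence is proved in [2] for all $s_\varphi\ge1$ and $s_\theta>1$. The local theory [3] requires $s_\varphi>2s_\theta$, and [4] sets $s_\varphi=2.3$, $s_\theta=1.1$. Costa and Fernandes [5] use the same values in a filter built from KKT residuals (see also [6]), but their condition contains a different power of the step size. The global results in [2, 5, 6] give no rate, so they do not reveal what these choices cost.

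Rates are known for other methods. A merit function SQP method needs $O(\varepsilon^{-2})$ iterations under assumptions similar to ours [7], and there are bounds for trust funnel [8] and log barrier methods [9]. We know of no earlier iteration bound for the method of [2].

Under Assumptions A1–A4 below, we prove that its worst-case iteration count is of exact order

$$
\mathcal N(\varepsilon)=
\begin{cases}
\varepsilon^{-p},\quad p=2\,\dfrac{s_\varphi-1}{s_\theta-1}+2\,\dfrac{s_\varphi}{s_\theta}-2, & \text{if } s_\varphi>s_\theta,\\[3mm]
\varepsilon^{-p}\log(1/\varepsilon),\quad p=2+4\,\dfrac{s_\theta-s_\varphi}{s_\varphi+1}, & \text{if } s_\varphi\le s_\theta .
\end{cases} \tag{2}
$$

The customary values give $p=310/11\approx28.2$, and every choice admitted by [3] gives $p>6$. If $s_\varphi>s_\theta$ and the same method uses the power of the step size found in [5], the count can be exponential. Finally, we show that equal exponents and a test on the KKT residual combine the best rate in (2) with quadratic local convergence.

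## THE INTERIOR POINT FILTER LINE SEARCH METHOD

For fixed $\mu>0$ and $u=(x,w)$, the barrier problem associated with (1) is

$$\min\ \varphi(u)\equiv F(x)-\mu\sum_{i=1}^m\log w_i\quad\text{s.t.}\quad c(u)\equiv h(x)-w=0. \tag{3}$$

The method and the upper bound apply equally to any problem $\min\{\varphi(u):c(u)=0\}$. Let $g=\nabla\varphi$, let $A$ be the Jacobian of $c$, and define, in the Euclidean norm,

$$\theta=\|c\|,\qquad \chi=\min_y\|g-A^Ty\|,\qquad r=\chi+\theta .$$

We call $r$ the KKT residual. A subscript $k$ denotes evaluation at the iterate $u_k$. Given a symmetric approximation $H_k$ of the Hessian of the Lagrangian, the direction $d_k$ solves

$$\begin{bmatrix}H_k&A_k^T\\A_k&0\end{bmatrix}\begin{bmatrix}d_k\\-y\end{bmatrix}=-\begin{bmatrix}g_k\\c_k\end{bmatrix}. \tag{4}$$

Put $D_k=-g_k^Td_k$. The parameters are $\gamma_\theta,\gamma_\varphi\in(0,1)$, $\gamma_\alpha\in(0,1]$, $\eta\in(0,\frac12)$, $\delta>0$, $s_\varphi\ge1$, $s_\theta>1$ and $\theta^{\max}>\theta_0$.

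The filter is a union of quadrants

$$Q(\tau,\Lambda)=\{(\theta,\varphi):\theta\ge\tau,\ \varphi\ge\Lambda\},$$

initially $Q(\theta^{\max},-\infty)$. We call $\tau$ the *threshold* and $\Lambda$ the *level* of the quadrant.

The line search tries $u=u_k+\alpha d_k$ for $\alpha=\alpha_k^{\max}2^{-l}$, $l=0,1,\dots$, where $\alpha_k^{\max}\le1$ comes from the fraction-to-the-boundary rule. A trial point whose pair $(\theta,\varphi)$ is in the filter is rejected. Otherwise, if the switching condition

$$D_k>0\quad\text{and}\quad \alpha D_k^{s_\varphi}>\delta\theta_k^{s_\theta} \tag{5}$$

holds, the point is accepted when it satisfies the Armijo condition

$$\varphi(u)\le\varphi_k-\eta\alpha D_k. \tag{6}$$

If (5) fails, it is accepted when

$$\theta(u)\le(1-\gamma_\theta)\theta_k\quad\text{or}\quad\varphi(u)\le\varphi_k-\gamma_\varphi\theta_k. \tag{7}$$

Optionally, a rejected unit step is followed by a second-order correction [3]. The correction $d_k'$ solves (4) with right-hand side $-(0,c(u_k+d_k))$, and $u_k+d_k+d_k'$ undergoes the same tests with $\alpha=1$. All our results hold with and without this option.

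The line search is abandoned when $\alpha$ falls below

$$\alpha_k^{\min}=\gamma_\alpha\min\{\gamma_\theta,\ \gamma_\varphi\theta_k/D_k,\ \delta\theta_k^{s_\theta}/D_k^{s_\varphi}\},$$

where the last two terms are omitted if $D_k\le0$. A restoration phase then returns a point outside the filter that satisfies (7). This counts as one iteration.

An iteration whose accepted step satisfies (5) is a *$\varphi$-iteration* and leaves the filter unchanged. Every other iteration is a *$\theta$-iteration* and adds $Q((1-\gamma_\theta)\theta_k,\ \varphi_k-\gamma_\varphi\theta_k)$ to the filter.

By (7) and induction, the current pair $(\theta_k,\varphi_k)$ is never interior to a quadrant of the filter. In particular, a trial point that strictly reduces both $\theta$ and $\varphi$ is outside the filter.

## AN UPPER BOUND ON THE NUMBER OF ITERATIONS

We use the following assumptions, with a constant $M\ge1$.

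**A1** *On a convex set containing all iterates and trial points, $g$ and $A$ are bounded by $M$ and $M$-Lipschitz. Moreover, $|\varphi_k|\le M$ and $\theta_k\le M$.*

**A2** *$\|H_k\|\le M$, the rows of $A_k$ are independent with smallest singular value at least $1/M$, and $z^TH_kz\ge\|z\|^2/M$ whenever $A_kz=0$.*

**A3** *$\alpha_k^{\max}\ge1/M$.*

**A4** *Every restoration phase succeeds, with $\|u_{k+1}-u_k\|\le M\theta_k$.*

For (3), the condition on $A_k$ is automatic. Assumption A1 includes a positive lower bound on the slacks, so $M$ may depend on $\mu$.

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $M$ and the parameters. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. Put

$$\xi=\varepsilon^2,\quad a=\max\Big\{1,\frac{s_\varphi-1}{s_\theta-1}\Big\},\quad b=\max\Big\{1,\frac{s_\varphi}{s_\theta}\Big\},\quad e=1+2\,\frac{s_\theta-s_\varphi}{s_\varphi+1}.$$

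Throughout this section, $\varepsilon\le\frac12$ and $r_k>\varepsilon$ for all $k<N$. The lemmas concern these $N$ iterations. For them, $E_k\equiv\chi_k^2+\theta_k\ge\xi/4$. We omit the index $k$ when possible.

The first lemma collects the estimates for one step.

**Lemma 1** *There is a constant $K\ge1$, depending only on $M$, such that $|D|\le KE$, $D\ge E/K-K\theta$ and, for every trial step,*

$$\theta(u+\alpha d)\le(1-\alpha)\theta+K\alpha^2E,\qquad \varphi(u+\alpha d)\le\varphi-\alpha D+K\alpha^2E. \tag{8}$$

*The second inequality, with $\alpha=1$, also holds at the corrected point.*

*Proof.* Write $d=d^n+d^t$, with $d^t$ in the null space of $A$ and $d^n$ orthogonal to it. Then $\|d^n\|\le M\theta$. Projecting the first row of (4) onto the null space gives $\|d^t\|\lesssim\chi+\theta$ and $\chi\lesssim\|d^t\|+\theta$. It also gives

$$D=(d^t)^THd^t+(d^t)^THd^n-g^Td^n=(d^t)^THd^t+O(\theta).$$

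Since $\theta^2\le M\theta$, the bounds on $D$ follow, as does $\|d\|^2\lesssim E$. Taylor's theorem gives (8). By A2, the matrix in (4) has a bounded inverse, so $\|d'\|\lesssim\theta(u+d)\lesssim E$. ∎

Call an iterate *nearly feasible* if $\theta\le E/(2K^2)$. At such an iterate, $D\asymp E$. At any other iterate, $\theta\asymp E$. Note also that, by (8), condition (6) holds whenever $0<\alpha\le D/(2KE)$.

The next lemma keeps the thresholds away from zero.

**Lemma 2** *In every $\theta$-iteration, $\theta\gtrsim\xi^a$. Hence every threshold is $\gtrsim\xi^a$.*

*Proof.* We argue by induction on $k$. If the iterate is not nearly feasible, then $\theta\gtrsim\xi$. So assume that it is. If $\theta=0$, then $\alpha^{\min}=0$ and all steps satisfy (5). Small steps are accepted because the thresholds are positive, and this is a $\varphi$-iteration.

If $\theta>0$, let $\alpha$ be the first term of the backtracking sequence not exceeding $\min\{D,\theta\}/(2KE)$. By A3, $\alpha\gtrsim\theta/E$. This step satisfies (6) and strictly reduces both measures, so it is outside the filter. If it satisfied (5), it would exceed $\alpha^{\min}$ and all earlier trials would satisfy (5). We would then have a $\varphi$-iteration. Thus (5) fails, which gives $\theta E^{s_\varphi-1}\lesssim\theta^{s_\theta}$ and $\theta\gtrsim\xi^a$. ∎

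We now measure the progress of a $\varphi$-iteration.

**Lemma 3** *In every $\varphi$-iteration, $\varphi_k-\varphi_{k+1}\gtrsim\xi^{\max\{a,e\}}$.*

*Proof.* By (6), it suffices to bound $\alpha D$ for the accepted $\alpha$. If $\alpha=\alpha^{\max}$, then $\alpha\gtrsim1$. Otherwise the step $2\alpha$, which also satisfies (5), was rejected. If it violated (6), then $\alpha\gtrsim D/E$.

If it satisfied (6), it fell in a quadrant with some threshold $\tau$ and with level below $\varphi_k$. The current pair is not interior to this quadrant, so $\theta\le\tau$. By (8),

$$4K\alpha^2E\ge\tau-(1-2\alpha)\theta\ge2\alpha\tau .$$

Hence $\alpha\gtrsim\tau/E\gtrsim\max\{\theta,\xi^a\}/E$.

At a nearly feasible iterate, each of the three cases gives $\alpha D\gtrsim\xi^a$. At any other iterate, each gives $D\lesssim\alpha\theta$. Substituting this in (5), we obtain $\alpha^{1+s_\varphi}\gtrsim\theta^{s_\theta-s_\varphi}$. Using (5) again,

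$$\alpha D=\alpha^{1-1/s_\varphi}(\alpha D^{s_\varphi})^{1/s_\varphi}\gtrsim\theta^{e}.$$

Since $\xi\lesssim\theta\le M$, the last quantity is $\gtrsim\xi^{\max\{1,e\}}$. ∎

A $\theta$-iteration may increase the objective. The following lemma bounds the total increase.

**Lemma 4** *The number of $\theta$-iterations is $\lesssim\xi^{-a}$. The sum $U$ of all increases of $\varphi$ satisfies $U\lesssim\xi^{1-b}$ if $b>1$, and $U\lesssim\log(1/\varepsilon)$ if $b=1$.*

*Proof.* Group the $\theta$-iterations into classes $(1-\gamma_\theta)s<\theta_k\le s$, where $s=M(1-\gamma_\theta)^j$. By Lemma 2, only the $O(\log(1/\varepsilon))$ classes with $s\gtrsim\xi^a$ occur. If $k<k'$ belong to one class, then $\theta_{k'}>(1-\gamma_\theta)\theta_k$, which forces $\varphi_{k'}\le\varphi_k-\gamma_\varphi\theta_k$. A class therefore has $O(1/s)$ members, and the first claim follows.

A restoration phase increases $\varphi$ by $O(\theta)$, by A4. By Lemma 1, so does a step from an iterate that is not nearly feasible.

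In the remaining case, (8) shows that an increase is $O(E)$ and requires $\alpha\gtrsim1$. The failure of (5) then gives $E\lesssim\theta^{1/b}$, and in particular $\theta\gtrsim\xi^b$. Consequently

$$U\lesssim\sum_{s\gtrsim\xi^a}1+\sum_{s\gtrsim\xi^b}s^{1/b-1},$$

where the sums run over the classes. This proves the second claim. ∎

We can now state the upper bound.

**Theorem 1** *Suppose A1–A4 hold and $0<\varepsilon\le\frac12$. Then the method reaches $r_k\le\varepsilon$ within $O(\mathcal N(\varepsilon))$ iterations. The constant depends only on $M$ and the parameters.*

*Proof.* The decreases in the $\varphi$-iterations add up to at most $2M+U$. By Lemmas 3 and 4,

$$N\lesssim\xi^{-a}+(1+U)\,\xi^{-\max\{a,e\}}.$$

If $s_\varphi>s_\theta$, this is $O(\xi^{1-a-b})$. If $s_\varphi\le s_\theta$, then $a=b=1\le e$, and it is $O(\xi^{-e}\log(1/\varepsilon))$. ∎

## PROBLEMS THAT ATTAIN THE BOUND

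As in the slow examples of Cartis, Gould and Toint [10], we prescribe the iterates and recover the functions by Hermite interpolation. Here the rejected trial points and the filter must be controlled too. In this section, implied constants depend only on the parameters and $\mu$, and $\varepsilon$ is sufficiently small.

Let $x=(t,z)\in R^2$. For functions $\ell$ and $q$ to be chosen, take

$$F(x)=\ell(t)+4\,(z+q(t)),\qquad h(x)=z+q(t)+\mu/4. \tag{9}$$

Start with $w=\mu/4$ and use $H_k=\operatorname{diag}(1,0,\mu/w^2)$. The $z$-row of (4) gives $y=4$, and the $w$-row then gives $\Delta w=0$. So $w$ never changes, $\alpha^{\max}=1$ and $c=z+q(t)$. The $t$-row gives $\Delta t=v_k\equiv-\ell'(t_k)$, which we call the *speed*.

Dropping the constant barrier term, we have $\varphi=\ell+4c$. A trial point has abscissa $t_k+\alpha v_k$ and constraint value

$$(1-\alpha)c_k+q(t_k+\alpha v_k)-q(t_k)-\alpha v_kq'(t_k). \tag{10}$$

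The correction changes only $z$, so the corrected point has $c=0$ and $\varphi=\ell(t_k+v_k)$.

All iterates will have $c_k\le0$ and $|q'(t_k)|\le1$. It follows that

$$\varphi_k=\ell(t_k)-4\theta_k,\qquad D_k=v_k^2-4\theta_k,\qquad \chi_k\ge\sqrt{2/3}\;v_k. \tag{11}$$

We build $\ell$ and $q$ from left to right, as $C^1$ piecewise polynomials with bounded second derivatives. Call an iterate *free* if the functions have been fixed only on $(-\infty,t_k]$, no point beyond $t_k$ has been evaluated, and $q'(t_k)=0$.

At a free iterate, we can choose the outcome of the unit step.

**Lemma 5** *Consider a free iterate with speed $v>0$ and $\theta=O(v^2)$. Let $0\le\theta^+=O(v^2)$, $|\varphi^+-\varphi|=O(v^2)$ and $0\le v^+=O(v)$. Then $\ell$ and $q$ can be extended, with bounded second derivatives, so that the unit trial point has infeasibility $\theta^+$, objective $\varphi^+$ and speed $v^+$. If accepted, it is free.*

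*Proof.* Use cubic Hermite interpolation on $[t,t+v]$. Give $q$ the increment $-\theta^+$ and final slope $0$. Give $\ell$ the increment $\varphi^+-\varphi+4(\theta^+-\theta)$ and final slope $-v^+$. The increments are $O(v^2)$ and the slopes are $O(v)$. ∎

We call this a *prescribed step*. After a short step the iterate is not free, because rejected trial points lie ahead of it. The next lemma recovers a free iterate.

**Lemma 6** *There is an absolute constant $L\ge1$ with the following property. Let $u_0$ be free, with speed $v$. Continue $\ell$ and $q$ provisionally with constant second derivatives $(\ell'',q'')=(0,-\frac12)$ or $(\frac12,0)$. Suppose that:*

*(i) with the unit trial step and its correction omitted, the method performs $T\ge1$ iterations without restoration, and $t_T-t_0\le v/8$;*

*(ii) condition (5) holds for $\alpha=1$ at $u_0,\dots,u_T$;*

*(iii) $0\le\theta^+=O(v^2)$ is smaller than every threshold.*

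*Then $\ell$ and $q$ can be altered beyond $t_0+5v/8$, with bounded second derivatives, so that the unmodified method performs the same $T$ iterations and then one $\varphi$-iteration. The latter ends at a free iterate with infeasibility $\theta^+$, objective $\varphi_T-\eta D_T$ and speed $Lv$.*

*Proof.* We have $15v/16\le v_k\le v$. All trials with $\alpha\le\frac12$ have abscissa at most $t_0+5v/8$, so they are unaffected. The unit trials have abscissas $\hat t_k=t_k+v_k$. These increase from $\hat t_0=t_0+v$, and $\hat t_T-\hat t_k\ge(t_T-t_k)/2$.

On $[\hat t_0,\hat t_T]$, let $q$ be constant and let $\ell$ have slope $-Lv$. Choose the two additive constants so that the unit trial from $u_T$ has $c=-\theta^+$ and $\varphi=\varphi_T-\eta D_T$. This trial is accepted. Join the pieces by cubics on $[t_0+5v/8,\hat t_0]$, where the increments are again $O(v^2)$ and the slopes $O(v)$.

It remains to reject the unit trials for $k<T$. By (ii), $\theta_k<v^2/4$. Each short step therefore changes $\theta$, $\ell$ and the squared speed by $O(v(t_{k+1}-t_k))$. So $\varphi_k-\eta D_k$ differs from $\varphi_T-\eta D_T$ by $O(v(t_T-t_k))$. By (10), the constraint value at the unit trial from $u_k$ differs from $-\theta^+$ by the same order. The constants in these estimates are absolute, whereas

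$$\ell(\hat t_k)-\ell(\hat t_T)\ge Lv(t_T-t_k)/2 .$$

For large $L$, the unit trial thus violates (6). So does the corrected point, whose objective is $\ell(\hat t_k)\ge\ell(\hat t_k)-4\theta^+$. By (ii), both are rejected. ∎

From now on, $v=2\varepsilon$. All speeds will be at least $15v/16$, so that $\chi_k>\varepsilon$ by (11).

The first construction drives a threshold down to the order permitted by Lemma 2. It then forces the iterates to move under that threshold many times.

**Lemma 7** *If $s_\varphi>s_\theta$, there is a run of $\gtrsim\varepsilon^{-2(a+b-1)}$ iterations, without restoration, in which $\varphi$ stays bounded.*

*Proof.* Define $\theta_*\in(0,v^2/4)$ and $\tau_*$ by

$$(v^2-4\theta_*)^{s_\varphi}=\delta\theta_*^{s_\theta},\qquad \tau_*=2\,(8v^{2s_\varphi-2}/\delta)^{1/(s_\theta-1)}.$$

Then $\theta_*\asymp v^{2b}=o(v^2)$ and $\tau_*\asymp v^{2a}$. At speed $v$, the unit step satisfies (5) exactly when $\theta<\theta_*$.

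*Short steps.* Take $(\ell'',q'')=(0,-\frac12)$, speed $v$ and $\theta<\theta_*$. Then $v^2/2\le D\le v^2$, and the trial values are

$$\theta(\alpha)=(1-\alpha)\theta+\alpha^2v^2/4,\qquad \varphi(\alpha)=\varphi-\alpha D-\alpha^2v^2. \tag{12}$$

In particular, for $0<\alpha\le\frac12$,

$$\varphi-\varphi(\alpha)<2\alpha v^2\le\min\{v^2,\ 4v\sqrt{\theta(\alpha)}\}. \tag{13}$$

Restoration is not called here. This is clear if $\theta=0$. Otherwise, consider the power of two in $[2\theta/v^2,4\theta/v^2)$. It is at least $\theta/D\ge\alpha^{\min}$, strictly reduces both measures, and satisfies both (6) and (7).

*Cycles.* Let $J=\lfloor v^2/\theta_*\rfloor$. A *stage* with reference value $P$ consists of $2J$ cycles. Put $\Lambda_0=P+(L^2+3)v^2$. Cycle $j$, for $0\le j<2J$, starts at a free *base point* with $(\theta,\varphi)=(\theta_*,P-j\theta_*)$ and speed $v$. It has four parts:

1. A prescribed step leads to speed $v$, an objective in $[\Lambda_0,\Lambda_0+4v^2]$, and an infeasibility smaller than both $\tau_0\equiv(1-\gamma_\theta)\theta_*$ and all thresholds of this stage.
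2. Some short steps (12) follow.
3. Lemma 6 is applied with $\theta^+=0$.
4. A prescribed step leads to the next base point.

The next stage has reference value $P-(L^2+10)v^2$. All levels created in the present stage exceed $P-2v^2$. The iterates and short trials of the next stage have $\varphi\le P-3v^2$, so the quadrants of earlier stages can be ignored.

Part 1 is accepted by (7). It is a $\theta$-iteration, after which the filter contains $Q(\tau_0,P)$. Part 4 starts at a feasible point with $D=L^2v^2$ and $\varphi\ge\Lambda_0-2v^2$, so it satisfies (5) and (6). Its end point lies below every finite level in the filter and is accepted. We now specify parts 1 and 2.

*Lowering the threshold.* Suppose that after part 1 of cycle $j$, the smallest threshold of the stage is $\tau_j\ge\tau_*$. Suppose also that the filter contains $Q(\tau_i,\Lambda_{i-1})$ for $1\le i\le j$, where

$$\tau_i\le(1-\gamma_\theta)\tau_{i-1},\qquad\Lambda_i=\Lambda_{i-1}+4v\sqrt{\tau_{i-1}}.$$

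Since $\sum_i v\sqrt{\tau_i}\lesssim v\sqrt{\theta_*}=o(v^2)$, all $\Lambda_i$ are at most $\Lambda_0+v^2$.

Let part 1 end at $(\theta,\varphi)=(\vartheta,\Lambda_j)$, with $\tau_j/2<\vartheta<\tau_j$. By (12), we can take $\vartheta$ so close to $\tau_j$ that $\theta(\alpha)>\tau_j$ for each of the finitely many trial steps with $4\tau_j/v^2<\alpha\le\frac12$.

All these trials are rejected. Indeed, let $i\le j$ be the least index with $\theta(\alpha)>\tau_i$. If $i=0$, the trial lies in $Q(\tau_0,P)$ by (13). If $i\ge1$, then $\theta(\alpha)\le\tau_{i-1}$, and (13) gives

$$\varphi(\alpha)>\Lambda_j-4v\sqrt{\tau_{i-1}}\ge\Lambda_{i-1}.$$

The trial then lies in $Q(\tau_i,\Lambda_{i-1})$.

The accepted step therefore has $\alpha\le4\tau_j/v^2<8\vartheta/v^2$. Since $\vartheta>\tau_*/2$,

$$\alpha D^{s_\varphi}\le8\vartheta v^{2s_\varphi-2}\le\delta\vartheta^{s_\theta}. \tag{14}$$

This is a $\theta$-iteration. The filter now contains $Q(\tau_{j+1},\Lambda_j)$, with $\tau_{j+1}=(1-\gamma_\theta)\vartheta$. The new iterate has $\theta<\tau_j$, so Lemma 6 applies with $T=1$.

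After $O(\log(1/\varepsilon))$ such cycles, which is fewer than $J$, the filter contains $Q(\tau,\Lambda_0+v^2)$ for some $\tau<\tau_*$.

*Slow cycles.* In each remaining cycle, let part 1 end at $(\theta,\varphi)=(0,\Lambda_0+4v^2)$. Take $T=\lfloor v^2/(2048\tau)\rfloor$ short steps. Number them from zero and put $S_k=\sum_{i<k}\alpha_i$. We claim that $\theta_k<\tau$ and $S_k\le1/16$ for $k\le T$.

Suppose this holds up to some $k<T$. Then $\varphi_k=\varphi_0-v^2S_k-4\theta_k\ge\Lambda_0+3v^2$. By (13) and the filter, $\theta_{k+1}<\tau$. Summing (12) and using $S_{k+1}\le1$, we get

$$\frac{v^2}{4}\sum_{i\le k}\alpha_i^2\le\tau+\tau S_{k+1}\le2\tau.$$

The Cauchy–Schwarz inequality gives $S_{k+1}^2\le8T\tau/v^2\le1/256$. This proves the claim, and Lemma 6 applies.

Finally, run $\lfloor v^{-2}\rfloor$ stages. The objective stays in a bounded interval, and the number of iterations is at least a constant times

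$$\frac1{v^2}\cdot\frac{v^2}{\theta_*}\cdot\frac{v^2}{\tau_*}\asymp v^{-2(a+b-1)}.\qquad∎$$

The second construction uses the Armijo condition to slow the descent. Increases of $\varphi$ at many scales supply the logarithm.

**Lemma 8** *If $s_\varphi\le s_\theta$, there is a run of $\gtrsim\varepsilon^{-2e}\log(1/\varepsilon)$ iterations, without restoration, in which $\varphi$ stays bounded.*

*Proof.* *Slow descent.* Suppose all thresholds exceed $L^2v^2$, and let $\Theta\ge v^2$. We first construct $\gtrsim\Theta v^{-2e}$ consecutive $\varphi$-iterations that lower $\varphi$ by at most $\Theta$. If $s_\varphi=s_\theta$, take feasible prescribed steps at speed $v$, each lowering $\varphi$ by $v^2$.

If $s_\varphi<s_\theta$, define $D_*$ by $(D_*/2)^{1+s_\varphi}=\delta v^{2+2s_\theta}$. Then

$$D_*=o(v^2),\qquad v^{2s_\theta}=o(D_*^{s_\varphi}),\qquad D_*^2/v^2\asymp v^{2e}.$$

Start at a free iterate with speed $v$ and $\theta=(v^2-D_*)/4$, and take $(\ell'',q'')=(\frac12,0)$. A step $\alpha$ multiplies $\theta$ by $1-\alpha$ and the speed by $1-\alpha/2$. It changes both $\varphi$ and $D$ by $-\alpha D_k+\alpha^2v_k^2/4$. Hence (6) is equivalent to $\alpha\le4(1-\eta)D_k/v_k^2$, and the first trial satisfying it has

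$$D_k/v_k^2<\alpha_k\le4D_k/v_k^2.$$

Take $T=\lfloor v^2/(64D_*)\rfloor$ such steps. By induction, $\alpha_k\le8D_*/v^2$, $\sum\alpha_k\le1/8$ and $D_*/2\le D_k\le D_*$. Therefore

$$\alpha_kD_k^{s_\varphi}>(D_*/2)^{1+s_\varphi}/v^2=\delta v^{2s_\theta}>\delta\theta_k^{s_\theta}.$$

So these trials and all larger ones satisfy (5). They are thus the accepted steps, and restoration is not called.

Apply Lemma 6 with $\theta^+=(L^2v^2-D_*)/4$. The resulting iterate has $D=D_*$, and its unit step satisfies (5). A prescribed step that lowers $\varphi$ by $D_*$ restores the initial speed and infeasibility. This block has more than $T$ iterations and lowers $\varphi$ by at most $3D_*$. Repeating it $\lfloor\Theta/(3D_*)\rfloor$ times gives the slow descent.

*Increases at many scales.* Fix an integer $\beta>1/(1-\gamma_\theta)$, and put

$$\omega=\beta L^2v^2,\qquad I=\lfloor\min\{1,\theta^{\max}\}/(2\omega)\rfloor,\qquad P_i=-3i\omega,\qquad\Theta_i=\omega\beta^{\nu(i)},$$

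where $\beta^{\nu(i)}$ is the largest power of $\beta$ dividing $i$. For $i=1,\dots,I$, start at a feasible free iterate with $\varphi=P_i$ and speed $v$, and proceed as follows.

1. Take feasible prescribed steps, each lowering $\varphi$ by the current squared speed and doubling the speed. Stop when the speed $V$ is in $[\sqrt{\Theta_i}/2,\sqrt{\Theta_i})$.
2. Take a prescribed step that lowers $\varphi$ by $V^2$ and ends with $\theta=\Theta_i$ and speed $V$. At this point, $P_i-2\Theta_i\le\varphi\le P_i$ and $D<0$.
3. Take a prescribed step to the start of a slow descent, with $\varphi=P_i+2\Theta_i$.
4. Perform a slow descent with $\Theta=\Theta_i$. Then reach $\varphi=P_{i+1}$ by prescribed steps to feasible points of speed $v$, each lowering $\varphi$ by between $v^2$ and $2v^2$.

Step 3 satisfies (7) and is the only $\theta$-iteration. Its quadrant has threshold $(1-\gamma_\theta)\Theta_i>L^2v^2$ and level above $P_i-3\Theta_i$. All other steps satisfy (5) and (6).

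Only the end point of step 2 could lie in the filter. Consider the quadrant created for some $i'<i$. If $\nu(i')>\nu(i)$, then $\Theta_i<(1-\gamma_\theta)\Theta_{i'}$. Otherwise $\beta^{\nu(i')}$ divides $i-i'$, so $P_i\le P_{i'}-3\Theta_{i'}$. In both cases the point is outside that quadrant.

The objective values and speeds stay bounded. For each $j$ with $\beta^j\le I$, at least $I/(4\beta^j)$ indices have $\nu(i)=j$. Hence $\sum_i\Theta_i\gtrsim\omega I\log I\gtrsim\log(1/\varepsilon)$, which gives the count. ∎

We now state the main lower bound, which matches Theorem 1.

**Theorem 2** *Fix $\mu>0$ and any admissible parameters. There are $M,\kappa>0$ such that, for every sufficiently small $\varepsilon$, there exist a $C^\infty$ problem (1) with $n=2$, $m=1$ and a starting point for which the method applied to (3) behaves as follows:*

*(i) A1–A4 hold with constant $M$, and restoration is never called;*

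*(ii) $H_k$ is the exact Hessian of the Lagrangian at $u_k$ and the multiplier given by (4);*

*(iii) $\chi_k>\varepsilon$ for all $k\le\kappa\mathcal N(\varepsilon)$.*

*Proof.* Take the run of Lemma 7 or 8. End it with a prescribed step to $\theta=0$ and speed zero that lowers $\varphi$ by $v^2$. This step is accepted and reaches a KKT point. Extend $\ell$ and $q$ to $R$, making them constant far away. Then $\ell$ and the first two derivatives of $\ell$ and $q$ are bounded independently of $\varepsilon$.

The run depends only on values and first derivatives at finitely many abscissas. Mollify $\ell$ and $q$, and restore these data using cutoff functions with fixed disjoint supports. The corrections tend to zero in $C^2$ with the mollification radius.

Next, add to $\ell$ near each $t_k$ the function

$$\tfrac12(1-\ell''(t_k))(t-t_k)^2\,\zeta((t-t_k)/\rho),$$

where $\zeta$ is a smooth cutoff equal to one near zero, and $\rho$ is so small that the supports are disjoint and contain no other evaluated abscissa. These functions have uniformly bounded second derivatives. The run is unchanged, and now $\ell''(t_k)=1$. Thus $H_k=\nabla^2(\varphi-4c)(u_k)$, which is (ii).

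Assumption A1 holds on $\{w\ge\mu/8\}$. Assumption A2 follows from $A_k=(q'(t_k),1,-1)$ and the form of $H_k$. Assumption A3 holds since $\alpha_k^{\max}=1$, and A4 is vacuous. Claim (iii) follows from (11) and the counts in the two lemmas. ∎

The same construction shows that the power of $\alpha$ in (5) matters.

**Theorem 3** *Let $s_\varphi>s_\theta$, and replace $\alpha D_k^{s_\varphi}$ in (5) by $(\alpha D_k)^{s_\varphi}$, the form used in [5]. Use any rule for $\alpha_k^{\min}$ with $\alpha_k^{\min}\le\min\{1,\theta_k/D_k\}$ when $D_k>0$. Then Theorem 2 holds with $\kappa\mathcal N(\varepsilon)$ replaced by*

$$\exp\big(\kappa\,\varepsilon^{-2(s_\varphi/s_\theta-1)}\big).$$

*Proof.* The two conditions agree for $\alpha=1$, and also when $\theta=0$. Apart from these cases, the proof of Lemma 7 uses the switching condition only in (14). That inequality becomes

$$(\alpha D)^{s_\varphi}\le(8\vartheta)^{s_\varphi}\le\delta\vartheta^{s_\theta},$$

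which holds for every $\vartheta<\theta_*$ when $\varepsilon$ is small. We can therefore lower the threshold in each of the first $J$ cycles, and obtain $\tau\le(1-\gamma_\theta)^J\theta_*$. One slow cycle then has at least $(1-\gamma_\theta)^{-J}$ iterations, where $J\asymp\varepsilon^{-2(b-1)}$. The smoothing argument is unchanged. ∎

Theorem 3 concerns the filter in $(\theta,\varphi)$. It makes no claim about the filter with three residuals in [5].

## A RESIDUAL TEST FOR FAST LOCAL CONVERGENCE

The best choice in (2) is $s_\varphi=s_\theta$, which the local theory of [3] excludes. The conflict can be removed by a known device, the acceptance of steps that reduce KKT residuals [4, 5, 6].

Choose $\theta^{\max}>r_0$, and add the following test before each line search. If $\alpha_k^{\max}=1$ and

$$r(u_k+d_k)\le\tfrac12\min_{i\le k}r_i, \tag{15}$$

accept the unit step and reset the filter to its initial value.

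**Theorem 4** *Let $s_\varphi=s_\theta$, use (15), and suppose A1–A4 hold.*

*(i) For $0<\varepsilon\le\frac12$, the method reaches $r_k\le\varepsilon$ within $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations.*

*(ii) Suppose also that $u_k\to u_*$ and that $\varphi$ and $c$ have Lipschitz second derivatives near $u_*$. For large $k$, let $\alpha_k^{\max}=1$ and let $H_k$ be the Hessian of the Lagrangian at the least squares multipliers. Then the convergence is finite or Q-quadratic, with no need for second-order corrections.*

*Proof.* (i) Consider an initial segment of iterates with $r_k>\varepsilon$. Since $r_0\le2M$, it contains $O(\log(1/\varepsilon))$ resets. They divide it into runs of the original method. If a run is followed by $j$ resets within the segment, its iterates have $r_k>2^j\varepsilon$. Apply Theorem 1 to that run with tolerance $\min\{2^j\varepsilon,\frac12\}$, and sum over $j$.

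(ii) Assume that no $r_k$ vanishes. By (i), $u_*$ is a KKT point, and $r_k=\min_{i\le k}r_i$ for infinitely many $k$. By A2 and continuity, the KKT matrix at $u_*$ is nonsingular. The least squares multiplier is Lipschitz near $u_*$. Hence $r(u)$ is bounded above and below by constant multiples of $\|u-u_*\|$ there, and the Newton step satisfies

$$\|u_k+d_k-u_*\|=O(\|u_k-u_*\|^2).$$

So (15) holds at every sufficiently late iterate that has the smallest residual so far. The next iterate again has the smallest residual, and all later steps are unit Newton steps. ∎

## CONCLUSIONS

Under A1–A4, the worst-case iteration count of the filter line search method has the exact order (2) for all admissible switching exponents. For the customary values, the order is $\varepsilon^{-310/11}$. Equal exponents leave only a logarithmic gap to the $O(\varepsilon^{-2})$ bound for merit functions, and no choice of exponents closes that gap.

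The results assume exact arithmetic and a fixed barrier parameter, and they do not count the inner iterations of restoration. The examples depend on $\varepsilon$. Their third derivatives and the distance travelled by their iterates are not bounded uniformly in $\varepsilon$. The IPOPT code has further heuristics, including filter resets and a watchdog procedure [4], and their effect on the worst case remains open.
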